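# Linear independence of Gaussian units by differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness of the parameters of Gaussian radial-basis-function (RBF) networks is revisited. Kůrková and Kainen proved that elliptic Gaussian units with arbitrary centers and widths are linearly independent on every nonempty open subset of $\mathbb{R}^d$. A proof of their theorem is given which rests on the product rule and a comparison of degrees of polynomials. It is carried out inside the given open set and in all dimensions at once, with no analytic continuation, no reduction to one variable, and no analysis of behavior at infinity. The method is the classical elimination of exponential terms by differentiation.

*Keywords:* Gaussian radial networks; Functional equivalence; Linear independence; Exponential polynomials

## 1. Introduction

A basic question about a class of neural networks is whether the input–output function determines the parameters. It was studied for perceptrons by Sussmann (1992) and Albertini and Sontag (1993), and for Gaussian units by Kůrková and Neruda (1994). For networks with one hidden layer and a linear output, it is a question about linear independence of the hidden units. Kůrková and Kainen (2014, Theorem 3.1) settled it for elliptic Gaussian units on any nonempty open subset of $\mathbb{R}^d$. They compared rates of decay on the real line, passed to intervals by the Identity Theorem of complex analysis, and reached higher dimensions by induction, using a lemma on tensor products.

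On the whole of $\mathbb{R}^d$, the same property is known in statistics as identifiability of finite Gaussian mixtures. It was established by Teicher (1963) for one variable and by Yakowitz and Spragins (1968) for several. The usual proof passes to a suitable line and isolates the term that dominates at infinity (for a recent version, see Zhan, Zhou, & Shen, 2026). Fraiman, Moreno, and Ransford (2024) instead deduced identifiability from the theorem of Borel (1897) on vanishing sums of exponentials of entire functions, in its multivariable form (Green, 1972; see also Narasimhan, 1971). All these arguments are global, so each needs analytic continuation to handle a bounded domain.

Here we give a local proof. We divide a vanishing linear combination by one of its Gaussians and differentiate until the corresponding term disappears. Another term survives, and so the combination has become shorter.

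This device is old. In one variable it is the textbook proof that the functions $x^k e^{\lambda x}$ are linearly independent (see, e.g., Coddington & Levinson, 1955, Chapter 3), and it also lies behind Borel's theorem. Arguing from a shortest relation is familiar from the independence of characters (Artin, 1944). We claim neither these ideas nor the statement of Theorem 3.2 below, which is folklore on exponential polynomials. Our contribution is to point out that the device replaces every stage of the proofs for Gaussians cited above. In particular, only one term has to survive, so a single partial derivative does the work in any dimension.

Section 2 fixes the notation and Section 3 contains the proof. Section 4 compares it with earlier proofs, and Section 5 is a brief conclusion.

## 2. Dictionaries and polynomials

Let $d$ be a positive integer, and let $\mathbb{R}_+$ be the set of positive reals. For $a\in\mathbb{R}_+^d$ and $c\in\mathbb{R}^d$, put

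$$q_{a,c}(x):=-\sum_{i=1}^d a_i^2(x_i-c_i)^2 .$$

The function $e^{q_{a,c}}$ is the *elliptic Gaussian unit* with *center* $c$ and *widths* $1/a_1,\dots,1/a_d$. In the notation of Kůrková and Kainen (2014), the restrictions of these units to a set $X\subseteq\mathbb{R}^d$ form the *dictionary*

$$G_{L_d}(X):=\left\{e^{q_{a,c}}:X\to\mathbb{R}\;\middle|\; a\in\mathbb{R}_+^d,\ c\in\mathbb{R}^d\right\}.$$

Spherical Gaussian RBF units are those with $a_1=\dots=a_d$. A *network* computes a finite linear combination of units, whose coefficients are its *output weights*.

By a *polynomial* we mean a real polynomial in $x_1,\dots,x_d$. We write $\deg$ for total degree, with $\deg 0=-\infty$. A nonzero polynomial cannot vanish identically on a nonempty open set, because one of its partial derivatives (the one matching a monomial of highest degree) is a nonzero constant.

## 3. Linear independence of Gaussian RBFs

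This section proves the theorem of Kůrková and Kainen. The assumption that $X$ is nonempty is necessary, and is implicit in their statement.

**Theorem 3.1** (Kůrková & Kainen, 2014). *Let $d\ge1$ and let $X\subseteq\mathbb{R}^d$ be nonempty and open. Then $G_{L_d}(X)$ is linearly independent: no nontrivial linear combination of units with distinct parameters $(a,c)$ vanishes identically on $X$.*

Differentiating a Gaussian multiplies it by a polynomial. We therefore allow polynomials as output weights from the start.

**Theorem 3.2.** *Let $X\subseteq\mathbb{R}^d$ be nonempty and open and let $m\ge1$. Let $p_1,\dots,p_m$ be nonzero polynomials, and let $q_1,\dots,q_m$ be polynomials no two of which differ by a constant. Then $\sum_{j=1}^m p_je^{q_j}$ does not vanish identically on $X$.*

**Proof.** Suppose that such a sum vanishes on $X$, and take one with $m$ least. Then $m\ge2$, as $p_1$ is not identically zero on $X$. Dividing by $e^{q_1}$, we may assume that $q_1=0$. Now $q_2$ is not constant, so $\partial q_2\neq0$ for some partial derivative $\partial=\partial/\partial x_i$. Since $X$ is open and

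$$\partial(p\,e^{q})=(\partial p+p\,\partial q)\,e^{q},$$

each application of $\partial$ gives another sum that vanishes on $X$, with the same exponents and with polynomial coefficients.

Apply $\partial$ a total of $1+\deg p_1$ times. The first term, which is the polynomial $p_1$, disappears. The coefficient of $e^{q_2}$ stays nonzero at each step, because for $p\ne0$,

$$\deg(p\,\partial q_2)\ \ge\ \deg p\ >\ \deg \partial p .$$

Deleting the terms with zero coefficients leaves a vanishing sum with at least one and at most $m-1$ terms. This contradicts the choice of $m$. $\square$

**Proof of Theorem 3.1.** The polynomial $\partial q_{a,c}/\partial x_i=-2a_i^2(x_i-c_i)$ determines $a_i>0$ and $c_i$. Hence exponents with distinct parameters do not differ by a constant. Apply Theorem 3.2 with the nonzero output weights as the $p_j$. $\square$

Uniqueness of network parameters follows. Consider two networks, each with distinct units and nonzero output weights, which agree on a nonempty open set. By Theorem 3.1 applied to their difference, every unit has the same weight in both. So the networks differ at most in the order of their units. In particular, zero is the only function computed both by spherical units of one fixed width and by spherical units of another.

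## 4. Comparison with earlier proofs

This section identifies the steps that have been removed. The shortest earlier route to Theorem 3.1 that we know, short of quoting a stronger result such as Borel's theorem, is the argument for Gaussian mixtures adapted to open sets. Starting from a relation $\sum_j w_je^{q_j}=0$ on $X$, it has three steps.

1. Extend the relation to $\mathbb{R}^d$, using analyticity and the Identity Theorem.
2. Find a direction $v$ for which the polynomials $t\mapsto q_j(tv)-q_j(0)$ are pairwise distinct, by avoiding a finite union of quadrics and hyperplanes.
3. Order these polynomials lexicographically by their coefficients, divide by the dominant term, and let $t\to\infty$.

Kůrková and Kainen (2014) use one-variable forms of steps 1 and 3. In place of step 2 they use their tensor-product lemma and induction on $d$.

The proof in Section 3 has no counterpart of step 1, because a relation can be differentiated on the set where it is given.

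It has no counterpart of step 2 either. The direction of differentiation has to distinguish just one pair of units, and some coordinate direction always does. It is harmless if other terms disappear along the way. For example, take units of width $1$ in the plane centered at $(0,0)$, $(1,0)$ and $(0,1)$. After division by the first unit, a relation among them reads

$$w_1+w_2e^{2x_1-1}+w_3e^{2x_2-1}=0 .$$

Neither coordinate direction is admissible in step 2. Yet $\partial/\partial x_1$ removes the first and third terms and keeps the second, which is all that our proof requires.

Step 3 is replaced by the inequality $\deg\partial p<\deg p$. The units are never ordered, and equal and unequal widths are treated alike. The cost of these savings is that the shortest relation must be chosen among those with polynomial coefficients.

The proof of Theorem 3.2 uses neither the decay of the units nor their factorization over coordinates. It therefore covers Gaussians with arbitrarily oriented axes, as well as networks with an added constant or polynomial term (take one exponent to be $0$). It also holds word for word for polynomials with complex coefficients. This includes modulated Gaussians such as $e^{-x^2+\mathrm{i}\omega x}$ with $\omega\in\mathbb{R}$, which all have the same modulus on the real line and so cannot be separated by step 3.

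## 5. Conclusion

We have derived the linear independence of elliptic Gaussian units, in every dimension and on every nonempty open set, by dividing a shortest relation by one exponential and differentiating. Thus the fact that a Gaussian RBF network is determined by its input–output function, up to the order of its units, needs only the product rule and elementary properties of polynomials.
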